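# Sharp Regularity of Control Barrier Functions that Touch High-Order Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how smooth a control barrier function (CBF) can be if, like a Rectified CBF (ReCBF), it keeps no distance from a constraint of relative degree $r\ge3$. We consider CBFs with nonzero gradient on their zero level set, and smooth constraints whose relative degree is well defined where the dynamics are tangent to the boundary. We first show that if the output can be at rest on the boundary, then the safe set of an unshifted ReCBF is not controlled invariant. Moreover, no CBF enforced by bounded inputs can admit such a rest state if its gradient has Hölder exponent above $1/(r-1)$. We then show that this exponent is attained. Every compact set that a locally Lipschitz controller steers safely to an attractor inside the constraint lies in the safe set of a $C^{1,1/(r-1)}$ CBF, after an arbitrarily small change of the controller. If the set contains a rest state and inputs are bounded, a CBF whose normalized gradient is $\kappa$-Lipschitz must miss it by a distance of order $\kappa^{-r/(r-2)}$, and this order is also attained.

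## I. Introduction

A control barrier function (CBF) [1] reduces a state constraint $\psi\ge0$ to one affine inequality on the input. When $\psi$ has high relative degree, the certified set must be smaller than the constraint set. High-Order CBFs (HOCBFs) [2] certify sets that reach the constraint boundary, but these sets have corners and are described by several functions.

Ong, Cohen, Molnar, and Ames [3] introduced Rectified CBFs (ReCBFs) to obtain a single differentiable function. A ReCBF equals $\psi$ wherever the drift satisfies the barrier inequality. Its safe set therefore touches the constraint boundary, even at states where the output is at rest. This raises a question that appears not to have been studied: *can a controlled invariant set touch a high-order constraint in this way, and how smooth can it be?*

Related results avoid this contact or give up differentiability. Smooth converse theorems rely on robustness or on separation from the unsafe set [4]–[6], or start from a safe set already described by a differentiable function [7]. The characterization in [8] treats an open domain with a possibly nonsmooth function. Minimizing $\psi$ along a backup trajectory [9], [10] discards no state that the backup controller keeps safe, but the minimum need not be differentiable. Soft minima [11], [12] restore smoothness by shrinking the set.

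The main contribution of this paper is a sharp answer for $r\ge3$, under the weak relative degree condition in Assumption 1. We show that the unshifted ReCBF recursion fails to give an invariant set whenever a boundary rest state exists (Proposition 1). We then prove that, under bounded inputs, regularity above $C^{1,1/(r-1)}$ forces a quantified distance from such states (Theorem 1). Averaging a minimum over one scalar parameter attains the critical regularity. For uniform relative degree this gives an explicit CBF (Theorem 2). For compact sets that are safely stabilized to an interior attractor, it gives a converse theorem that needs no distance from the boundary, together with smooth CBFs matching the lower bound (Theorem 3).

Several ingredients are borrowed. The minimum along a trajectory comes from [9], [10], and its exponential weight from [13]. Smoothing an optimal value by averaging over perturbations appears in [14], and monotonicity of minimizers goes back to [15]. Lemma 2 is a feedback analogue of the neighboring feasible trajectory constructions in [16], [17].

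## II. Preliminaries and Problem Formulation

### A. Control Barrier Functions

We study the system and constraint set
$$\dot x=f(x)+g(x)u,\qquad \mathcal C:=\{x\in\mathbb R^n:\psi(x)\ge0\},\tag{1}$$
where $u\in\mathbb R^m$ and $f,g,\psi$ are smooth, meaning $C^\infty$. Write
$$z_j:=L_f^j\psi,\qquad b:=L_gz_{r-1},\qquad \mathcal T:=\{z_0=z_1=0\}.$$
The following assumption is in force throughout.

**Assumption 1.** We have $r\ge3$, $L_gz_j\equiv0$ for $j\le r-2$, and $b\ne0$ on $\mathcal T$.

The row vector $b$ may vanish away from $\mathcal T$, so the relative degree may be weak. Along trajectories, $\psi^{(j)}=z_j$ for $j<r$ and $\psi^{(r)}=z_r+bu$. Wherever $b\neq0$, the gradients of $z_0,\dots,z_{r-1}$ are linearly independent [18, Lemma 4.1.1]. It follows that $\nabla\psi\ne0$ on $\{\psi=0\}$. We call $p$ a **rest state** if $z_0(p)=\dots=z_{r-1}(p)=0$, and we set
$$Q_t(x):=\sum_{j=0}^{r-1}z_j(x)\frac{t^j}{j!}.$$

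**Definition 1** (cf. [1], [3]). A $C^1$ function $h$ with safe set $\mathcal S:=\{h\ge0\}$ is a CBF if, for some extended class K function $\alpha$,
$$\sup_u\,\{L_fh+L_gh\,u\}\ge-\alpha(h)\tag{2}$$
on an open set containing $\mathcal S$. A controller $k$ *certifies* $h$ if $L_fh+L_gh\,k\ge-\alpha(h)$ on such a set. The function $h$ is *regular* if $\nabla h\ne0$ on $\{h=0\}$.

A locally Lipschitz certifying controller renders $\mathcal S$ forward invariant [1]. Regularity is what ties the smoothness of $h$ to that of $\mathcal S$, since every closed set is the zero superlevel set of some smooth function.

We write $h\in C^{1,\beta}$ if $\nabla h$ is locally Hölder with exponent $\beta\in(0,1]$. For regular $h$, define
$$\kappa_\beta(h):=\sup\left\{\frac{|\nabla h(x)-\nabla h(y)|}{|\nabla h(y)|\,|x-y|^\beta}\;:\;h(y)=0,\ 0<|x-y|\le1\right\}.$$
Let $\kappa_\beta(h;p)$ be the same supremum restricted to $|y-p|\le1$, with $\sup\emptyset:=0$. It is finite when $h\in C^{1,\beta}$. For smooth $h$, the number $\kappa_1(h)$ bounds the curvature of $\partial\mathcal S$.

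### B. Rectified Control Barrier Functions

Starting from $h_0:=\psi$, the recursion in [3, Def. 5] is
$$\psi_i:=L_fh_{i-1}+\alpha_{i-1}(h_{i-1}),\qquad h_i:=h_{i-1}-\mathrm{ReLU}(-\gamma_i(\psi_i)),\tag{3}$$
where $\alpha_i,\gamma_i$ are extended class K functions and each $h_i$ is taken to be $C^1$. The ReCBF is $h_{r-1}$.

**Proposition 1.** *Suppose that (1) has a rest state $p$. Then the safe set of every ReCBF (3) contains states, arbitrarily close to $p$, from which every trajectory leaves $\mathcal C$ immediately.*

*Proof.* Let $x\in\mathcal T$. We claim that $h_i(x)=0$ and $\nabla h_i(x)=\nabla\psi(x)$ for all $i$. If this holds for $i-1$, then $\psi_i(x)=z_1(x)=0$, so $h_i(x)=0$. The nonnegative function $\psi-h_i$ then has a minimum at $x$, so the gradients agree. Hence $\mathcal T\subset\mathcal S$.

Since $\nabla z_0,\nabla z_1,\nabla z_2$ are independent at $p$, there are points $x\in\mathcal T$ arbitrarily near $p$ with $z_2(x)<0$. From these, $\psi(x(t))=z_2(x)t^2/2+o(t^2)$ under every locally integrable input. ∎

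**Example 1.** Take the triple integrator $\dot x=(x_2,x_3,u)$ with $\psi=1-x_1^2$. Here $b=-2x_1$, so Assumption 1 holds, and $(1,0,0)$ is a rest state. Where $b=0$ we have $\psi_1=\alpha_0(1)>0$, so the hypotheses of [3, Thm. 3] hold. Yet $(1,0,1)$ lies in the ReCBF safe set, and no input keeps it in $\mathcal C$.

This does not contradict [3, Thm. 3], which asserts only the pointwise inequality (2). It is known that (2) may require unbounded inputs [19], but here no input signal suffices. Shifting the rectifiers by $\varepsilon>0$, as [3, Remark 1] does for $r=2$, removes all of $\mathcal T$ from the safe set, including the rest states. We now determine when such a retreat is necessary.

## III. Limits on Smoothness

Near a rest state, a safe set must nearly satisfy $Q_t\ge0$ for every small $t$. The normals of these constraints turn at a linear rate in $t$, while a bounded input supplies only $O(t^r)$ of room to round the resulting corner.

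**Theorem 1.** *Consider system (1) with a rest state $p$, and let $\mathbb B$ be the open unit ball about $p$. Fix $M>0$ and $\beta\in(\frac1{r-1},1]$. There is $c>0$ with the following property. Let $h$ be regular, and suppose that from each point of $\mathcal S\cap\mathbb B$ some input with $|u|\le M$ keeps the state in $\mathcal C$ until it leaves $\mathbb B$. Then*
$$\operatorname{dist}(p,\mathcal S)\ge c\,\big(1+\kappa_\beta(h;p)\big)^{-\frac{r}{(r-1)\beta-1}}.\tag{4}$$

*Proof.* No constant below depends on $h$. Let $e_s:=\nabla Q_s(p)/|\nabla Q_s(p)|$. Since $\nabla Q_s=\nabla z_0+s\nabla z_1+O(s^2)$, and these two gradients are independent at $p$, there are $c_1,t_0\in(0,1]$ with
$$|e_t-e_0|\ge4c_1t,\qquad 0\le t\le t_0.\tag{5}$$
Decrease $t_0$ so that trajectories with $|u|\le M$ starting within $1/2$ of $p$ stay in $\mathbb B$ on $[0,t_0]$. For $x\in\mathcal S$ with $|x-p|\le1/2$, Taylor's theorem along a safe trajectory bounds $Q_s(x)$ below by a constant times $-s^r$. Since $Q_s(p)=0$, there is $C>0$ with
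$$e_s\cdot(x-p)\ge-C\big(s^r+|x-p|^2\big),\qquad 0\le s\le t_0.\tag{6}$$

We may assume $d:=\operatorname{dist}(p,\mathcal S)\le1/4$ and $\kappa_\beta(h;p)<\infty$. Let $y\in\mathcal S$ be nearest to $p$. Then $h(y)=0$: otherwise $y$ would be interior to $\mathcal S$, so $y=p$, and $\mathcal S\cap\mathbb B$ would contain points with $\psi<0$. Put $\eta:=\nabla h(y)/|\nabla h(y)|$.

Fix $t\in(0,t_0]$. By (5), some $s\in\{0,t\}$ has $|\eta-e_s|\ge2c_1t$. The unit vector $v:=(\eta-e_s)/|\eta-e_s|$ satisfies
$$\eta\cdot v=-e_s\cdot v=\tfrac12|\eta-e_s|\ge c_1t.$$
Set $\kappa:=\kappa_\beta(h;p)+4+4C$ and $\rho:=(c_1t/\kappa)^{1/\beta}\le c_1t/\kappa\le1/4$. Then
$$h(y+\rho v)\ge|\nabla h(y)|\,\big(c_1t\rho-\kappa\rho^{1+\beta}\big)=0.$$
Thus (6) applies to $y+\rho v$ and gives $d-c_1t\rho\ge-C(t^r+2d^2+2\rho^2)$. We have $2C\rho\le c_1t/2$ and $2d^2\le d$. With $\nu:=(r-1)\beta-1>0$, it follows that
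$$(1+C)d\ge\tfrac12c_1t\rho-Ct^r=t^r\Big(\tfrac12c_1^{1+1/\beta}(\kappa t^\nu)^{-1/\beta}-C\Big).$$
Choose $t=\theta\kappa^{-1/\nu}$, where the constant $\theta\le t_0$ is so small that the last bracket is at least one. This proves (4). ∎

In particular, let $h$ be regular and let $\mathcal S\subset\mathcal C$ be invariant under a locally Lipschitz controller. If $\mathcal S$ contains a rest state, then $h\notin C^{1,\beta}$ for every $\beta>1/(r-1)$. No choice of activation function can make such an $h$ twice continuously differentiable.

## IV. Averaged Control Barrier Functions

### A. Averaging a Minimum

A minimum over time has corners where its minimizer jumps. If the objective is tilted by an increasing function of time, then at each state these jumps occur for only countably many sizes of the tilt. We write $\operatorname{avg}_{\mu\in I}$ for $|I|^{-1}\int_I d\mu$.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be open, let $P$ be smooth on $X\times[0,T]$, and let $I$ be a compact interval of positive length. Let $w\in C^1[0,T]$ satisfy $w'(t)\ge c_0(t+\tau)^{r-1}$, where $c_0>0$ and $\tau\in[0,1]$. Define*
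$$H(x):=\operatorname*{avg}_{\mu\in I}\ \min_{t\in[0,T]}\big[P(x,t)-\mu w(t)\big],$$
*and let $t^*(x,\mu)$ be the largest minimizer. Then $H$ is $C^1$, with $\nabla H(x)=\operatorname{avg}_\mu\nabla_xP(x,t^*(x,\mu))$. On each compact subset of $X$,*
$$|\nabla H(x)-\nabla H(y)|\le C\min\big\{|x-y|^{\frac1{r-1}},\ \tau^{2-r}|x-y|\big\}.\tag{7}$$
*The second entry is omitted if $\tau=0$. The constant $C$ is independent of $\tau$ and depends on $w$ only through $c_0$.*

*Proof.* Let $L$ be a Lipschitz constant of $\partial_tP$ and $\nabla_xP$ on the product of the compact set with $[0,T]$. Put $\rho:=|x-y|$. Suppose that $t$ is a minimizer at $(x,\mu)$ and that $s<t$ is a minimizer at $(y,\mu')$. Adding the two optimality inequalities gives
$$(\mu'-\mu)\big(w(t)-w(s)\big)\le\int_s^t\big[\partial_tP(y,\theta)-\partial_tP(x,\theta)\big]d\theta\le L\rho\,(t-s).$$
Since $w(t)-w(s)\ge\frac{c_0}r(t-s)(t+\tau)^{r-1}$, we obtain
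$$\mu'-\mu\le\frac{rL}{c_0}\,\rho\,(t+\tau)^{1-r}.\tag{8}$$

Take $y=x$ in (8). If $\mu<\mu'$, then no minimizer at $\mu'$ is smaller than a minimizer at $\mu$. Hence $t^*(x,\cdot)$ is monotone, and the minimizer is unique for all but countably many $\mu$. For those $\mu$ with a unique minimizer, Danskin's theorem [20] shows that the minimum is differentiable at $x$, with gradient $\nabla_xP(x,t^*)$. The minima are locally Lipschitz uniformly in $\mu$, so dominated convergence gives differentiability of $H$ and the gradient formula.

For $\theta>0$, (8) shows that the set $\{\mu:t^*(y,\mu)\le\theta<t^*(x,\mu)\}$ has diameter at most $(rL/c_0)\rho(\theta+\tau)^{1-r}$. The same holds with $x$ and $y$ exchanged. Integrating the measures of these sets over $\theta$ yields
$$\operatorname*{avg}_\mu|t^*(x,\mu)-t^*(y,\mu)|\le C\int_0^\infty\min\{1,\rho(\theta+\tau)^{1-r}\}\,d\theta.$$
Because $r\ge3$, the integral is at most $2\rho^{1/(r-1)}$ and at most $\tau^{2-r}\rho$. Finally,
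$$|\nabla H(x)-\nabla H(y)|\le L\rho+L\operatorname*{avg}_\mu|t^*(x,\mu)-t^*(y,\mu)|,$$
which gives (7), since $\rho$ is bounded and $\tau\le1$. ∎

### B. Uniform Relative Degree

When $b$ never vanishes, we can average over the braking level. Define
$$\mathcal W_M:=\{x:Q_t(x)+Mt^r/r!\ge0\ \text{ for all }t\ge0\}\subset\mathcal C.$$
By Taylor's theorem, $\mathcal W_M$ contains every state that can be kept in $\mathcal C$ for all time with $\psi^{(r)}\le M$.

**Theorem 2.** *Consider system (1) with $b\ne0$ on $\mathbb R^n$. For $a>0$ and $0<M_1<M_2$, the function*
$$h(x):=\operatorname*{avg}_{\mu\in[M_1,M_2]}\ \min_{t\ge0}\ e^{at}\Big(Q_t(x)+\mu\frac{t^r}{r!}\Big)\tag{9}$$
*is a regular $C^{1,1/(r-1)}$ CBF with $\mathcal W_{M_1}\subset\mathcal S\subset\mathcal W_{M_2}$. At every state, $L_fh+L_gh\,u\ge-ah$ whenever $z_r+bu\ge M_2$.*

*Proof.* Let $G(x,t)$ be the expression being minimized. It tends to infinity with $t$, uniformly in $\mu$ and locally uniformly in $x$. Locally, we may therefore restrict $t$ to a compact interval. Lemma 1 applies with $I=[-M_2,-M_1]$, $w=e^{at}t^r/r!$, and $\tau=0$, so $h\in C^{1,1/(r-1)}$.

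The gradient of $h$ is a combination of the independent vectors $\nabla z_j$ in which $\nabla z_0$ has coefficient $\operatorname{avg}_\mu e^{at^*}\ge1$. Thus $h$ is regular. All the minima are nonnegative on $\mathcal W_{M_1}$ and negative outside $\mathcal W_{M_2}$, which proves the inclusions.

Direct differentiation gives
$$\nabla_xG\cdot(f+gu)+aG=\partial_tG+(z_r+bu-\mu)\frac{e^{at}t^{r-1}}{(r-1)!}.$$
At a minimizer, $\partial_tG\ge0$. Averaging over $\mu\le M_2$ completes the proof. ∎

**Example 2** (Comparison to [10]). For a chain of $r$ integrators with $\psi=x_1$ and $|u|\le M$, the set $\mathcal W_M$ is the largest controlled invariant subset of $\mathcal C$. Up to sign, Breeden and Panagou describe it by $\min_{t\ge0}(Q_t+Mt^r/r!)$. This set has a corner at the state where
$$Q_t+Mt^r/r!=Mt^{r-2}(t-1)^2/r!,$$
because the nonparallel constraints for $t=0$ and $t=1$ are both active. It is therefore not the safe set of any regular CBF. In contrast, (9) with $M_2=M$ is a concave, regular CBF certified by $u\equiv M$. Its safe set contains all of $\mathcal W_{M_1}$, and $M_1$ may be arbitrarily close to $M$.

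**Example 3** (Comparison to ReCBFs [3]). For the same system, (9) gives $h(0,-s,0,\dots,0)\sim-c\,s^{r/(r-1)}$ as $s\downarrow0$, with $c>0$. The average thus acts as a rectifier with exponent $r/(r-1)$. For $r=2$, this exponent is that of the quadratic activation used in the examples of [3].

## V. Weak Relative Degree and Input Constraints

We now let $b$ vanish away from $\mathcal T$, and we stay close to a given controller so that input limits are respected.

**Definition 2.** A nonempty compact set $\mathcal K$ is *safely stabilized* by a locally Lipschitz controller $k$ if:

1. all closed-loop trajectories from $\mathcal K$ remain in $\mathcal C$;
2. $\mathcal K$ lies in the domain of attraction of a compact asymptotically stable set $\mathcal A\subset\{\psi>0\}$.

These trajectories may start on $\partial\mathcal C$, touch it repeatedly, or slide along it.

By the converse Lyapunov theorem [21], the domain of attraction is open and carries a smooth function $V\ge0$ with compact sublevel sets, $V^{-1}(0)=\mathcal A$, and $\nabla V\cdot(f+gk)\le-V$. Scale $V$ so that $\psi\ge\psi_*>0$ on $\{V\le1\}$. Choose $\ell\ge2$ with $\mathcal K\subset\{V\le\ell\}$, and set
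$$\Omega:=\{V\le\ell+2\},\qquad T:=2(\ell+1).$$

We first lift all trajectories off the boundary at once. The added input grows rapidly along trajectories, so that its latest effect outweighs its earlier effects.

**Lemma 2.** *Let $k$ safely stabilize $\mathcal K$, and let $\delta>0$. There are $c>0$ and a smooth controller $\tilde k$ such that $\tilde F:=f+g\tilde k$ and its flow $\varphi_t$ satisfy:*

1. *$|\tilde k-k|\le\delta$ on $\Omega$, and $\nabla V\cdot\tilde F\le-\frac12$ on $\Omega\cap\{V\ge1\}$;*
2. *$\psi(\varphi_t(x))\ge ct^r$ for all $x\in\mathcal K$ and $t\in[0,T]$.*

*Proof.* Let $\mathcal R\supset\mathcal K$ consist of the states in $\{V\le\ell\}$ whose trajectories under $k$ remain in $\mathcal C$. This set is compact and forward invariant. Choose $b_0>0$ with $|b|^2>2b_0$ on $\mathcal R\cap\mathcal T$, and put $\mathcal N:=\mathcal R\cap\{|b|^2\le2b_0\}$. Let $x(\cdot)$ be any trajectory under $k$ starting in $\mathcal K$.

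*Step 1: States where $b$ is small.* On $\mathcal N\cap\{\psi=0\}$, invariance gives $z_1\ge0$, and $\mathcal N\cap\mathcal T=\emptyset$ then gives $z_1>0$. By compactness, there is $m_0>0$ with $z_1\ge2m_0$ on $\mathcal N\cap\{\psi\le m_0\}$.

Suppose that $x(t)$ lies in this last set. Since $\dot z_1$ is bounded on $\mathcal R$, we have $z_1\ge m_0$ during the preceding $\min\{t,\sigma_0\}$ units of time, for a constant $\sigma_0>0$. As $\psi\ge0$ along $x(\cdot)$, this gives $\psi(x(t))\ge m_0\min\{t,\sigma_0\}$. On the rest of $\mathcal N$ we have $\psi>m_0$. Hence, for some $c_1>0$,
$$x(t)\in\mathcal N,\ t\in[0,T]\quad\Longrightarrow\quad\psi(x(t))\ge c_1t.\tag{10}$$

*Step 2: The controller.* Near $\Omega$, define
$$\tilde k:=k_\epsilon+\epsilon e^{-\lambda V}b^\top,$$
where $k_\epsilon$ is smooth and $|k_\epsilon-k|\le\epsilon^2$ on $\Omega$. Extend $\tilde k$ smoothly to $\mathbb R^n$. We will fix $\lambda\ge1$ first and then take $\epsilon\in(0,1)$ small. Constants denoted by $C$ are independent of $\lambda$, $\epsilon$, and the initial state.

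Since $|\tilde k-k|\le C\epsilon$ on $\Omega$, claim 1 holds for small $\epsilon$, and $\Omega$ is invariant under both controllers. Let $y(s):=\varphi_s(x(0))$. Grönwall's inequality gives $|y-x|\le C\epsilon$ on $[0,T]$.

Fix $t\in(0,T]$. If $V(x(t))\le1$, then $\psi(y(t))\ge\psi_*/2$ for small $\epsilon$, which suffices. Otherwise, $V(x(s))\ge1$ on $[0,t]$. There, $D(s):=\epsilon e^{-\lambda V(x(s))}$ satisfies
$$\dot D\ge\lambda D,\qquad \epsilon e^{-\lambda\ell}\le D\le\epsilon.\tag{11}$$

*Step 3: Comparing the outputs.* The function $e^{-\lambda V}b^\top$ is $C\lambda$-Lipschitz on $\Omega$. For $\epsilon$ small in terms of $\lambda$, we therefore have, on $[0,t]$,
$$|\tilde k(y)-k(y)-D\,b(x)^\top|\le C\lambda\epsilon^2\le D/\lambda.$$
Grönwall's inequality and (11) now give $|y(s)-x(s)|\le C\int_0^sD\le CD(s)/\lambda$.

The difference $\Delta:=\psi(y)-\psi(x)$ and its first $r-1$ derivatives vanish at time zero, and
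$$\begin{aligned}\Delta^{(r)}&=(z_r+bk)(y)-(z_r+bk)(x)+b(y)\big(\tilde k(y)-k(y)\big)\\&\ge D\,\big(|b(x)|^2-C/\lambda\big).\end{aligned}$$
Let $J:=\int_0^t\sigma^{r-1}D(t-\sigma)\,d\sigma$. By (11) and integration by parts,
$$\lambda\int_0^t\sigma^rD(t-\sigma)\,d\sigma\le\int_0^t\sigma^r\dot D(t-\sigma)\,d\sigma\le rJ.$$
Also, $|b(x(t-\sigma))|^2\ge|b(x(t))|^2-C\sigma$. Taylor's formula with integral remainder then yields
$$(r-1)!\,\Delta(t)\ge\big(|b(x(t))|^2-C/\lambda\big)J,\qquad \epsilon e^{-\lambda\ell}\frac{t^r}r\le J\le\epsilon\frac{t^r}r.$$

Fix $\lambda$ so that $C/\lambda\le b_0$. If $x(t)\notin\mathcal N$, then
$$\psi(y(t))\ge\Delta(t)\ge b_0\epsilon e^{-\lambda\ell}t^r/r!.$$
If $x(t)\in\mathcal N$, then (10) gives $\psi(y(t))\ge c_1t-b_0\epsilon t^r/r!\ge c_1t/2$ for small $\epsilon$. Since $t\le T$, claim 2 follows in every case. ∎

The clearance $ct^r$ has exactly the size of the tilt that Lemma 1 requires.

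**Theorem 3.** *Consider system (1), a compact set $\mathcal K$ safely stabilized by $k$, and $\delta>0$. There are constants $a,C,\tau_0>0$, a smooth controller $\tilde k$, and regular CBFs $h$ and $h_\tau$, for $0<\tau\le\tau_0$, with the following properties.*

1. *Their safe sets $\mathcal S$ and $\mathcal S_\tau$ are compact subsets of $\mathcal C$. Each CBF is certified by $\tilde k$, with $\alpha(s)=as$, on an open set where $|\tilde k-k|\le\delta$.*
2. *We have $h\in C^{1,1/(r-1)}$ and $\mathcal K\subset\mathcal S$. Moreover, $h=\psi$ on $\mathcal K\cap\{\psi\ge\delta\}$.*
3. *Each $h_\tau$ is smooth and is certified with strict inequality. For all $\beta\in[\frac1{r-1},1]$,*
$$\max_{x\in\mathcal K}\operatorname{dist}(x,\mathcal S_\tau)\le C\tau^r,\qquad\kappa_\beta(h_\tau)\le C\tau^{1-(r-1)\beta}.$$

*Proof.* Take $\tilde k$ and $c$ from Lemma 2. Under $\tilde F$, each set $\{V\le s\}$ with $1\le s\le\ell+2$ is forward invariant, and $\varphi_T(\Omega)\subset\{V\le1\}$.

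*Step 1: Construction.* Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,\ell]$, and positive elsewhere. By Sard's theorem, there is a regular value $N>0$ of $\psi/\chi(V)$ on $\{V>\ell\}$ so large that
$$q:=\psi-N\chi(V)$$
satisfies $q\le-2$ on $\Omega\cap\{V\ge\ell+1\}$. Then $\nabla q\ne0$ wherever $q=0$. On $\{V>\ell\}$ this follows from the choice of $N$, and elsewhere from $q=\psi$ and $\nabla q=\nabla\psi$.

Choose $\mu_0>0$ with $2^r\mu_0\le c$ and $\mu_0(T+1)^r\le\psi_*/2$. Let $a>0$ satisfy $e^{aT}\psi_*/2>\max_\Omega q$. For $\tau\in[0,1]$ and $V(x)<\ell+2$, define
$$\begin{aligned}G(x,t)&:=e^{at}\big(q(\varphi_t(x))-\mu(t+\tau)^r\big),\\ H_\tau(x)&:=\operatorname*{avg}_{\mu\in[\mu_0/2,\,\mu_0]}\ \min_{t\in[0,T]}G(x,t).\end{aligned}$$
Lemma 1 applies with $w=e^{at}(t+\tau)^r$ and $c_0=r$. Taking $t=0$ shows that $H_\tau\le q\le\psi$.

Let $\zeta$ be smooth and nondecreasing, equal to the identity on $[-1,\infty)$, and constant on $(-\infty,-2]$. Then $\bar h_\tau:=\zeta(H_\tau)$ is constant where $V\ge\ell+1$, and we extend it to $\mathbb R^n$ by that constant. It equals $H_\tau$ on the open set $\{\bar h_\tau>-1\}\subset\Omega$, and its safe set is a compact subset of $\mathcal C$. Its gradient is uniformly bounded and supported in $\{V\le\ell+1\}$. By Lemma 1 and the chain rule, $\bar h_\tau$ therefore satisfies (7) on all of $\mathbb R^n$, uniformly in $\tau$.

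*Step 2: The barrier inequality.* Our choices give $G(x,T)\ge e^{aT}\psi_*/2>G(x,0)$. Hence $t^*<T$, and so $\partial_tG(x,t^*)\ge0$. The flow property gives
$$\nabla_xG\cdot\tilde F+aG=\partial_tG+\mu re^{at}(t+\tau)^{r-1}.$$
Evaluating at $t^*$ and averaging, we obtain
$$\nabla H_\tau\cdot\tilde F+aH_\tau\ge\mu_0\operatorname*{avg}_\mu\,(t^*+\tau)^{r-1}.\tag{12}$$
Thus $\tilde k$ certifies $h:=\bar h_0$.

Suppose that $h(x)=0$ and $\nabla h(x)=0$. Then (12) forces $t^*=0$ for almost every $\mu$. This gives $q(x)=0$ and $\nabla q(x)=0$, which is impossible. So $h$ is regular.

*Step 3: No state of $\mathcal K$ is lost.* Along trajectories from $\mathcal K$ we have $q=\psi$. Since $\mu(t+\tau)^r\le\frac c2(t^r+\tau^r)$, Lemma 2 gives
$$e^{-at}G(x,t)\ge\tfrac12\psi(\varphi_t(x))-\tfrac c2\tau^r\ge-\tfrac c2\tau^r,\qquad x\in\mathcal K.\tag{13}$$
For $\tau=0$, this proves $\mathcal K\subset\mathcal S$.

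Keep $\tau=0$, and restrict $(x,t)$ to the compact set $(\mathcal K\cap\{\psi\ge\delta\})\times[0,T]$, on which $\psi(\varphi_t(x))>0$. By (13), $e^{-at}G$ has a positive lower bound there. Its time derivative is bounded, and both bounds are independent of $a$ and $\mu$. If $a$ is chosen large enough, then $G$ increases in $t$, and so $h=\psi$ at these states. This proves claim 2.

*Step 4: The smooth family.* As $\tau\to0$, we have $\bar h_\tau\to h$ uniformly. The gradients are equicontinuous by (7), so they also converge uniformly. Since $h$ is regular, there is $\omega\in(0,\frac12)$ such that $|\nabla\bar h_\tau|\ge2\omega$ on $\{|\bar h_\tau|\le2\omega\}$ for all small $\tau$.

Let $h_\tau$ be a mollification of $\bar h_\tau$ minus a small constant. We can arrange that $\bar h_\tau-\tau^r\le h_\tau\le\bar h_\tau$, with the two functions arbitrarily close in $C^1$. In particular, we may require $|\nabla h_\tau|\ge\omega$ on $\{|h_\tau|\le\omega\}$. The right side of (12) is at least $\mu_0\tau^{r-1}$, so we may also require the strict barrier inequality on $\{h_\tau>-1\}$. This completes claim 1.

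Mollification preserves (7). Separating the cases $\rho\le\tau^{r-1}$ and $\rho\ge\tau^{r-1}$ shows that
$$\min\{\rho^{1/(r-1)},\tau^{2-r}\rho\}\le\tau^{1-(r-1)\beta}\rho^\beta,$$
which gives the bound on $\kappa_\beta(h_\tau)$. Finally, (13) gives $h_\tau\ge-C\tau^r\ge-\omega$ on $\mathcal K$ for small $\tau$. From any point of $\mathcal K\setminus\mathcal S_\tau$, the unit-speed gradient curve of $h_\tau$ therefore reaches $\mathcal S_\tau$ within length $C\tau^r/\omega$. ∎

Theorems 1 and 3 together determine the cost of smoothness.

**Corollary 1.** *Let $\mathcal U\subset\mathbb R^m$ be bounded. Suppose that $\mathcal K$ contains a rest state and is safely stabilized by a controller with values in a compact subset of $\operatorname{int}\mathcal U$. Consider all regular CBFs with $\mathcal S\subset\mathcal C$ and $\kappa_\beta(h)\le\kappa$ that are certified by a locally Lipschitz controller mapping $\mathcal S$ into $\mathcal U$. Let $d_\beta(\kappa)$ be the infimum of $\max_{x\in\mathcal K}\operatorname{dist}(x,\mathcal S)$ over these CBFs. Then, for all large $\kappa$,*
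$$d_\beta(\kappa)=0\quad\text{if }0<\beta\le\tfrac1{r-1},\qquad\quad d_\beta(\kappa)\asymp\kappa^{-\frac r{(r-1)\beta-1}}\quad\text{if }\tfrac1{r-1}<\beta\le1.$$
*Here $\asymp$ denotes two-sided bounds with positive constants independent of $\kappa$.*

*Proof.* Apply Theorem 3 with $\delta$ so small that $\tilde k$ maps the safe sets into $\mathcal U$. The function $h$ gives the first case. In the second case, take $h_\tau$ with $C\tau^{1-(r-1)\beta}=\kappa$ for the upper bound, and apply Theorem 1 for the lower bound. ∎

**Example 4** (Comparison to HOCBFs [2]). Return to Example 1, and set $y_0=x_1$, $y_1=x_1+x_2$, and $y_2=x_1+2x_2+x_3$. The cube $\mathcal K=\{\max_i|y_i|\le1\}$ is the intersection of the unit-gain HOCBF safe sets for $1\pm x_1\ge0$. It contains the rest state $x=(1,0,0)$.

Let $k$ be $-y_0+3y_1-3y_2$ saturated at $\pm7$. The saturation is inactive on the cube, where
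$$\dot y_0=y_1-y_0,\qquad\dot y_1=y_2-y_1,\qquad\dot y_2=-y_2.$$
So $\mathcal K$ is safely stabilized to the origin. For any input limit $|u|\le M$ with $M>7$, a single regular $C^{1,1/2}$ CBF therefore has $\mathcal K\subset\mathcal S\subset\mathcal C$. No larger exponent is possible, and the least loss under $\kappa_1(h)\le\kappa$ is of order $\kappa^{-3}$.

**Remark 1.** A Hölder gradient does not preclude a Lipschitz safety filter. Let $k_d$ be a locally Lipschitz nominal controller, and let $\xi:\mathbb R\to[0,1]$ be Lipschitz and zero on $(-\infty,0]$. Then $u=\tilde k+\xi(h)(k_d-\tilde k)$ is locally Lipschitz. It renders $\mathcal S$ invariant because it equals $\tilde k$ wherever $h\le0$.

**Remark 2.** Theorem 3 can fail if the attractor touches $\partial\mathcal C$. Append $\dot x_0=x_1$ to the chain in Example 2, stabilize the origin, and take $\mathcal K=\mathcal A=\{0\}$. Suppose that a regular $h$ has a nonempty compact invariant safe set within $\{x_1\ge0\}$. At a point maximizing $x_0$ on that set, invariance forces $x_1=0$, so the point also minimizes $x_1$. Then $\nabla h$ is parallel to both $\nabla x_0$ and $\nabla x_1$, which is impossible. Theorem 2 still applies and gives an unbounded safe set.

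## VI. Discussion and Conclusions

For $r\ge3$ and under Assumption 1, $C^{1,1/(r-1)}$ is the best regularity with which a regular CBF enforced by bounded inputs can admit a boundary rest state. The unshifted ReCBF admits these states but loses controlled invariance. Averaging achieves both, for uniform relative degree and for every safely stabilized compact set. In the setting of Corollary 1, reducing the loss to $d$ requires $\kappa_1$ of order $d^{-(r-2)/r}$, whatever construction is used.

The approach has limitations. Formula (9) needs only polynomial root finding and a scalar integral, but Theorem 3 relies on a converse Lyapunov function and its constants may be poor. The results concern one constraint whose inputs first appear at order $r$. Mixed-input relative degrees and intersections of constraints are not covered.
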